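\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\CK}{\omega_1^{\mathrm{CK}}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\Tr}{\mathcal{T}}

\begin{document}

\title{\Large Entailment of fuzzy attribute implications parameterized by two
isotone Galois connections can be $\Pi^1_1$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the entailment of fuzzy attribute implications with degrees in $[0,1]$
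under finitely generated systems of isotone Galois connections. We construct a
single rule over a single attribute whose set of consequences with rational
degrees is $\Pi^1_1$-complete. The system is generated by the map $x\mapsto x/2$
and one continuous, piecewise fractional linear map with integer coefficients
and determinant one. In the same example, one degree of entailment is Turing
equivalent to Kleene's $\mathcal{O}$, and one least model is reached after exactly
$\CK$ iterations. Thus, Vychodil's completeness theorem for finite scales has no
effective extension to all such systems on $[0,1]$, bivalent or graded. In
contrast, for one attribute and finitely many rational rules, entailment is
decidable if there is one rational piecewise fractional linear generator, or if
the generators are all dyadic piecewise linear or all of determinant one. With
two attributes, each of the last two kinds alone can yield
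$\Pi^1_1$-completeness.
\end{abstract}

\section{Introduction}\label{sec:intro}
Dependencies in data with graded attributes are commonly described by rules
$A\I B$, where $A$ and $B$ are fuzzy sets of attributes. The rules are known as
\emph{fuzzy attribute implications}~\cite{BV:grades}. Most of what one does with
them, from answering queries to removing redundancy, rests on deciding whether,
and to what degree, a rule follows from other rules. This paper is concerned
with how hard that question can be.

The answer depends on the meaning given to the rules. Vychodil~\cite{V:param}
proposed to fix the meaning by a monoid $\bS$ of isotone Galois connections,
called a \emph{parameterization}. For an object whose attributes form a fuzzy
set $M$, the rule $A\I B$ then says
\begin{align}
\text{``for each $\langle f,g\rangle$ in $\bS$: if $f(A)\subseteq M$,
then $f(B)\subseteq M$.''}\label{eq:true}
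\end{align}
This covers the older semantics based on linguistic hedges, and it lets a user
combine semantics by taking the monoid which they generate. It is proved
in~\cite[Theorem~18]{V:param} that a calculus with two finitary rules is complete
when the set of attributes and the scale of degrees are finite. For infinite
scales, \cite[Remark~5]{V:param} points to the infinitary cut
of~\cite{BV:complete,KV}, which gives no effective procedure. We ask whether the
theorem has an effective version on the standard scale $[0,1]$, at least when
$\bS$ is given by finitely many simple maps.

The later results known to us are positive. If $\bS$ consists of all
multiplications by constants in the \L ukasiewicz or Goguen algebra, then no
infinitary rule is needed, entailment from finitely many rational rules is
decidable, and its degrees are rational~\cite[Theorems~2 and~3]{V:rational}. For
general parameterizations, the closure structures were developed
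in~\cite{V:closure} and a simplification logic in~\cite{CEMV}. Strong lower
bounds in fuzzy logic are known for much richer languages. H\'ajek~\cite{Hajek}
obtained $\Pi^0_2$-completeness for an infinite recursive theory in Pavelka's
logic, and Montagna~\cite{Montagna} showed that the standard predicate product
logic is not arithmetical. We are not aware of an earlier undecidability result
for finitely generated parameterizations over finitely many attributes.

Our main result answers the question negatively, with the highest possible
complexity and the fewest possible attributes, rules, and generators. We take the
Goguen multiple $x\mapsto 0.5\otimes x=x/2$, which is among the basic examples
in~\cite{V:param}, and add one continuous map with finitely many pieces, each
constant or given by a matrix in $\mathrm{SL}_2(\mathbb{Z})$. Under the resulting
parameterization, the rational consequences of \emph{one rule} over \emph{one
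attribute} form a $\Pi^1_1$-complete set. One of the degrees of entailment is not
even hyperarithmetical, which also excludes effective completeness in Pavelka's
style. The iteration used in~\cite{V:param} to compute least models needs as many
steps as there are computable ordinals. We further show that the effect comes
from combining the two maps. Each belongs to a class in which any finite set of
generators yields decidable entailment over one attribute. Over two attributes,
either class alone can yield $\Pi^1_1$-completeness.

The difficulty is that a model over one attribute is a single real number, which
can only be transformed by total isotone maps. We store a computation in the
continued fraction of the number. Halving the number halves and doubles
alternate digits, and we use this to compare digits which are arbitrarily large
and arbitrarily far apart. The effect of doubling on continued fractions is
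classical, see Raney~\cite{Raney} and its use by Lodha and Moore~\cite{LM}. Other
simulations of machines by one-dimensional piecewise maps appear in~\cite{KPS},
and undecidability caused by mixing two numeration systems appears
in~\cite{Villemaire}. We also use two standard ideas: to search
nondeterministically for an error in a purported computation, and to reach
$\Pi^1_1$ by unbounded nondeterministic choice~\cite{AP}.

Section~\ref{sec:prel} fixes the notation and proves the upper bound.
Section~\ref{sec:prog} turns programs with one real register into
parameterizations with two generators, and Section~\ref{sec:cf} shows that such
programs can verify computations. The main theorem is proved in
Section~\ref{sec:main}. Section~\ref{sec:dec} contains the decidable cases and
the result for two attributes, and Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:prel}
We recall the semantics of the rules, introduce the generators we work with, and
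state the facts from computability theory used later. Results of~\cite{V:param}
are numbered as in its arXiv version.

\subsection{Fuzzy Attribute Implications}
Throughout, $\mathbf{L}$ is a complete residuated lattice on $L=[0,1]$ with the
usual order and residuum $\rightarrow$, and $Y$ is a finite set of attributes.
The set $L^Y$ is ordered pointwise by $\subseteq$. A \emph{fuzzy attribute
implication} (FAI) is an expression $A\I B$ with $A,B\in L^Y$. A fuzzy set or a
FAI is \emph{rational} if all its degrees are rational.

An \emph{isotone Galois connection} is a pair $\langle f,g\rangle$ of operators on
$L^Y$ such that $f(A)\subseteq B$ iff $A\subseteq g(B)$. The \emph{lower adjoint}
$f$ determines the \emph{upper adjoint} $g$. A \emph{parameterization} $\bS$ is a
set of such pairs which contains the identity and is closed under composition.
We write $\bS(f_1,\dots,f_k)$ for the parameterization generated by the
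connections with lower adjoints $f_1,\dots,f_k$.

A \emph{model} of a set $\Sigma$ of FAIs is any $M\in L^Y$ which
satisfies~\eqref{eq:true} for all $A\I B\in\Sigma$. We write
$\Sigma\models^{\bS}A\I B$ if all models of $\Sigma$ satisfy~\eqref{eq:true}. By
\cite[Theorem~5]{V:param}, the models are closed under intersections and under
all upper adjoints in $\bS$. Hence, there is a least model $[A]$ of $\Sigma$
containing $A$. By \cite[Theorems~7 and~22]{V:param}, the entailment and its
\emph{degree} satisfy
\begin{align}
\Sigma\models^{\bS}A\I B\ \text{ iff }\ B\subseteq[A],
\qquad
\|A\I B\|^{\bS}_\Sigma=\textstyle\bigwedge_{y\in Y}\bigl(B(y)\rightarrow[A](y)\bigr).
\label{eq:least}
\end{align}
The least model results from iterating the immediate consequence operator
of~\cite{V:param}. That is, we put $A_0=A$, take unions at limit ordinals, and put
\begin{align}
A_{\xi+1}=A_\xi\cup\textstyle\bigcup\{f(F);\ E\I F\in\Sigma,\
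\langle f,g\rangle\in\bS,\ f(E)\subseteq A_\xi\}.\label{eq:iter}
\end{align}
The least $\xi$ with $A_\xi=[A]$ is the \emph{closure ordinal} of $A$.

If $|Y|=1$, we identify $L^Y$ with $[0,1]$. Then
$\|a\I1\|^{\bS}_\Sigma=[a]$, and
\begin{align}
&\text{$z$ is not a model of $\Sigma$ \ iff \ $g(z)\in[\alpha,\beta)$ for some
$\alpha\I\beta\in\Sigma$ and $\langle f,g\rangle\in\bS$,}\label{eq:nonmodel}\\
&\text{$\Sigma\models^{\bS}a\I b$ \ iff \ $[a,b)$ contains no model of $\Sigma$.}
\label{eq:cover}
\end{align}
None of these depends on the multiplication in $\mathbf{L}$, so our results hold
for every choice of $\mathbf{L}$.

\subsection{Modifiers of Truth Degrees}
An integer matrix $\left(\begin{smallmatrix}p&q\\r&s\end{smallmatrix}\right)$ with
positive determinant defines the orientation-preserving \emph{fractional linear
map} $x\mapsto(px+q)/(rx+s)$ of the circle $\mathbb{R}\cup\{\infty\}$. We denote
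by $\Gamma$ the group of maps defined by matrices of determinant $1$, and by $D$
the map $x\mapsto2x$.

\begin{definition}
A \emph{modifier} is a continuous nondecreasing map $f\colon[0,1]\to[0,1]$ with
$f(0)=0$ for which $[0,1]$ splits at finitely many rational points into pieces
on which $f$ is constant or fractional linear. It is \emph{unimodular} if its
nonconstant pieces are given by elements of $\Gamma$. It is \emph{dyadic} if the
splitting points are dyadic rationals and the nonconstant pieces have the form
$2^kx+c$ with $k\in\mathbb{Z}$ and $c$ a dyadic rational.
\end{definition}

Each modifier $f$ has the upper adjoint $g(z)=\max\{x;\ f(x)\le z\}$, and
$g(1)=1$. The dyadic modifier $h(x)=x/2$ has the upper adjoint
$d(z)=\min(1,2z)$. The pair $\langle h,d\rangle$ consists of the $0.5$-multiple
and the $0.5$-shift in the Goguen algebra, see~\cite[Example~1(b)]{V:param}. We
shall construct unimodular modifiers from their upper adjoints.

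\begin{lemma}\label{le:adj}
Let $v\colon[0,1]\to[0,1]$ be strictly increasing with $v(1)=1$. Suppose that
$[0,1)$ is partitioned into finitely many intervals $[r,s)$ with rational
endpoints, on each of which $v$ agrees with an element of $\Gamma$. Then $v$ is
the upper adjoint of a unimodular modifier.
\end{lemma}
\begin{proof}
Since $v$ is right-continuous, $u(x)=\min\{z;\ x\le v(z)\}$ exists, and
$u(x)\le z$ iff $x\le v(z)$. We have $u(0)=0$ and $u(v(z))=z$. Thus, $u$ is
nondecreasing and onto $[0,1]$, and so it is continuous. It inverts $v$ on the
images of the intervals and is constant on each gap left by these images.
\end{proof}

\subsection{Notions from Computability Theory}
A set of finite objects is $\Pi^1_1$ if it is defined by a condition ``for all
$X\subseteq\mathbb{N}$, \dots'' with an arithmetical remainder. It is $\Sigma^1_1$
if its complement is $\Pi^1_1$, and \emph{hyperarithmetical} if it is both.
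Completeness refers to computable many-one reductions. Kleene's $\mathcal{O}$ is
the standard $\Pi^1_1$-complete set, and no hyperarithmetical set computes it. The
least noncomputable ordinal is denoted by $\CK$. We use two classical theorems,
see~\cite{Sacks}.
\begin{itemize}
\item (Kleene) There are uniformly computable trees $\Tr_1,\Tr_2,\dots$ of finite
sequences of natural numbers such that
$W=\{n\ge1;\ \Tr_n\text{ has no infinite path}\}$ is $\Pi^1_1$-complete. We fix
such trees.
\item (Spector~\cite{Spector}) Let $\Phi$ be a monotone operator on subsets of
$\mathbb{N}$ such that $n\in\Phi(X)$ is an arithmetical relation. Let $X_0$ be
computable, put $X_{\xi+1}=X_\xi\cup\Phi(X_\xi)$, and take unions at limits. Then
the sequence is constant from $\CK$ on, its final value is $\Pi^1_1$, and $X_\xi$
is hyperarithmetical for each $\xi<\CK$.
\end{itemize}
By the complexity of $M\in L^Y$, and in particular of a degree, we mean that of
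the set $\cut(M)=\{\langle y,r\rangle;\ r\in\mathbb{Q},\ 0\le r<M(y)\}$.

\begin{lemma}\label{le:upper}
Let $\bS$ be generated by finitely many operators, each of which applies a
modifier to each attribute, and let $\Sigma$ be a finite set of rational FAIs.
Then the set of rational FAIs entailed by $\Sigma$ is $\Pi^1_1$. For rational $A$,
the model $[A]$ is $\Pi^1_1$ and the closure ordinal of $A$ is at most $\CK$. If
the ordinal is smaller, then $[A]$ is hyperarithmetical.
\end{lemma}
\begin{proof}
The FAIs $f(E)\I f(F)$ occurring in~\eqref{eq:iter} are rational and can be
computably listed. The map $\cut$ preserves unions, and $M\subseteq M'$ iff
$\cut(M)\subseteq\cut(M')$. Hence, being the cut of a model is an arithmetical
property, which gives the first claim. Moreover, \eqref{eq:iter} becomes the
iteration of a monotone arithmetical operator on cuts, and Spector's theorem
gives the rest.
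\end{proof}

\section{Programs as Parameterizations}\label{sec:prog}
By~\eqref{eq:nonmodel}, a degree is a model if no sequence of upper adjoints
carries it into a forbidden interval. This resembles a nondeterministic program
which must not reach an error. In this section, we show that two generators are
enough to simulate any program of the following kind.

\begin{definition}\label{def:prog}
A \emph{program} has finitely many states, including $\op{start}$ and
$\op{error}$, and a finite nonempty set of \emph{transitions}
$\langle p,J,\varphi,q\rangle$. Here $p,q$ are states,
$J=[r,s)\subseteq[1,\infty)$ is a nonempty interval with endpoints in
$\mathbb{N}\cup\{\infty\}$, and $\varphi$ is one of the maps
\[
x\mapsto x,\qquad x\mapsto x-1,\qquad x\mapsto1/(2-x),\qquad x\mapsto x/2,
\]
subject to $\varphi(J)\subseteq[1,\infty)$. For $x\in J$, the transition leads from
$\langle p,x\rangle$ to $\langle q,\varphi(x)\rangle$. The program \emph{rejects}
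$x\in[1,\infty)$ if some sequence of transitions leads from
$\langle\op{start},x\rangle$ to the state $\op{error}$.
\end{definition}

All transitions have to be packed into one increasing map. We shall select a
transition by the number of applications of $d$, which also distort the content
of the register. Part (ii) of the next lemma cancels the distortion.

\begin{lemma}\label{le:fact}
Let $X$ be a proper closed arc of $\mathbb{R}\cup\{\infty\}$, and let $U,U'$ be
nonempty open real intervals.
\begin{enumerate}
\item[\rm(i)] For each $k\ge1$, there is $\kappa\in\Gamma$ with
$\kappa(X)\subseteq U$ whose matrix is congruent to the identity modulo $k$.
\item[\rm(ii)] Let $H$ be defined by an integer matrix of determinant $4^j$, where
$0\le j\le R$. Then $H=\gamma''D^R\gamma'D^R\gamma$ for some
$\gamma,\gamma',\gamma''\in\Gamma$ such that $\gamma(X)\subseteq U$ and
$\gamma'D^R\gamma(X)\subseteq U'$.
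\end{enumerate}
\end{lemma}
\begin{proof}
(i) For rational $s$, let $\pi_s$ be a conjugate in $\Gamma$ of $x\mapsto x+k$
which fixes $s$. Its matrix is congruent to the identity modulo $k$, and its
powers converge to $s$ uniformly on compact sets avoiding $s$. Take distinct
rationals $s\notin X$ and $r\in U$. A high power of $\pi_s$ moves $X$ off $r$, and
then a high power of $\pi_r$ moves it into $U$.

(ii) After dividing the matrix by a power of $2$, which can only decrease $j$, we
may assume that its entries have no common divisor. Observe that
\[
\begin{pmatrix}2^R&0\\0&1\end{pmatrix}
\begin{pmatrix}0&-1\\1&2^{R-j}\end{pmatrix}
\begin{pmatrix}2^R&0\\0&1\end{pmatrix}
=2^{R-j}\begin{pmatrix}0&-2^j\\2^j&1\end{pmatrix}.
\]
The last matrix and the matrix of $H$ both have the Smith normal form
$\mathrm{diag}(1,4^j)$. As their determinants are positive, the transforming
matrices can be taken with determinant $1$. This gives a factorization
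$H=\gamma''D^R\gamma'D^R\gamma$. If $\kappa$ is congruent to the identity modulo
$2^R$, then $D^R\kappa^{-1}D^{-R}\in\Gamma$. We may therefore replace $\gamma$ by
$\kappa\gamma$ and $\gamma'$ by $\gamma'D^R\kappa^{-1}D^{-R}$, and (i) provides
$\kappa$ for which the first inclusion holds. The same replacement applied to
$\gamma'$ and $\gamma''$ yields the second inclusion and leaves $\gamma$ intact.
\end{proof}

\begin{theorem}\label{th:real}
For each program, there are a unimodular modifier $u$, a rational FAI
$\alpha\I\beta$ over one attribute, and a fractional linear map $\iota$ which maps
$[1,\infty]$ increasingly into $(0,1)$, such that for all $x\in[1,\infty)$,
\[
\text{$\iota(x)$ is a model of $\{\alpha\I\beta\}$ under $\bS(h,u)$
\ iff \ the program does not reject $x$.}
\]
\end{theorem}
\begin{proof}
Number the transitions $1,\dots,N$ and put $R=24N$. Choose pairwise disjoint
nonempty open intervals $U_\tau\subseteq(\frac12,1)$, where $\tau$ ranges over the
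states, over new symbols $i',i''$ for $1\le i\le N$, and over a new symbol $\bot$.
For $k\ge0$, put $U_\tau^k=2^{-k}U_\tau$. We say that the points of $U^k_\tau$ lie
on the \emph{track} $\tau$ at \emph{depth} $k$. The tracks are disjoint, and points
of greater depth are smaller. The map $d$ sends $U^{k+1}_\tau$ onto $U^k_\tau$ and
sends $U^0_\tau$ to $1$. Using Lemma~\ref{le:fact}\,(i), choose for each state $q$
a map $\iota_q\in\Gamma$ with $\iota_q([1,\infty])\subseteq U_q$. Put
\[
\iota=D^{-R}\iota_{\op{start}},\qquad
[\alpha,\beta)=\iota_{\op{error}}([1,\infty)).
\]

\emph{Splitting a transition into three steps.} Let
$\langle p,J,\varphi,q\rangle$ be the $i$th transition and let $j=3i-2$. Put
$\varepsilon=1$ if $\varphi$ is the halving, and $\varepsilon=0$ otherwise. Define
\[
X_j=D^{-4j}\iota_p(J),\qquad
H_i=D^{-(4j+12+R+\varepsilon)}\,\iota_q\,\varphi\,\iota_p^{-1}D^{4j}.
\]
The map $H_i$ has an integer matrix of determinant $2^{8j+12+R+2\varepsilon}$. The
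exponent is even, and it is at most $2R$ because $j\le3N-2$.
Lemma~\ref{le:fact}\,(ii), applied to the closure of $X_j$, gives
\begin{align}
H_i=\gamma_{j+2}D^R\gamma_{j+1}D^R\gamma_j\label{eq:H}
\end{align}
with $\gamma_j,\gamma_{j+1},\gamma_{j+2}\in\Gamma$ such that, for
$X_{j+1}=D^R\gamma_j(X_j)$ and $X_{j+2}=D^R\gamma_{j+1}(X_{j+1})$,
\[
\gamma_j(X_j)\subseteq U_{i'}^{4j+4+R},\qquad
\gamma_{j+1}(X_{j+1})\subseteq U_{i''}^{4j+8+R},\qquad
\gamma_{j+2}(X_{j+2})\subseteq U_q^{4j+12+R+\varepsilon}.
\]
The last inclusion holds because its left-hand side is $H_i(X_j)$.

\emph{The modifier.} For $1\le l\le3N$, the set $X_l$ is an interval $[r,s)$ with
rational endpoints at depth $4l$, and $\gamma_l$ maps it increasingly to depth
$4l+R+4$ or $4l+R+5$. The rest of $[0,1)$ consists of intervals $Z_0,\dots,Z_{3N}$
of the same form, arranged as
\[
Z_{3N}<X_{3N}<\dots<Z_1<X_1<Z_0.
\]
Choose $\kappa_l\in\Gamma$ which maps the closure of $Z_l$ into $U_\bot^{4l+R+6}$.
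Let $v$ be equal to $\gamma_l$ on $X_l$ and to $\kappa_l$ on $Z_l$, and let
$v(1)=1$. The depths of the images of $Z_0,X_1,Z_1,\dots$ strictly increase, so
$v$ is strictly increasing. By Lemma~\ref{le:adj}, it is the upper adjoint of a
unimodular modifier $u$. In view of~\eqref{eq:nonmodel}, it remains to show that
$x$ is rejected iff some composition of $d$ and $v$ carries $\iota(x)$ into
$[\alpha,\beta)$.

\emph{The simulation.} Let the $i$th transition be as above, and let $x'\in J$ and
$k\ge R$. By~\eqref{eq:H}, the map $v\,d^R\,v\,d^R\,v\,d^{k-4j}$ carries
$D^{-k}\iota_p(x')$ to $D^{-k'}\iota_q(\varphi(x'))$ for some $k'\ge R$. Thus, if $x$
is rejected, then $\iota(x)$ can be carried to a point
$D^{-k}\iota_{\op{error}}(x')$, which $d^k$ sends into $[\alpha,\beta)$.

Conversely, consider the following points, where $\langle p,x'\rangle$ ranges over
the pairs reachable by the program from $\langle\op{start},x\rangle$, and $k\ge0$:
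\begin{enumerate}
\item[(a)] the points $D^{-k}\iota_p(x')$;
\item[(b)] for each transition $i$ applicable to $\langle p,x'\rangle$, with
$j=3i-2$ and $z=D^{-4j}\iota_p(x')$, the points $D^k\gamma_j(z)$ on the track $i'$
and the points $D^k\gamma_{j+1}D^R\gamma_j(z)$ on the track $i''$;
\item[(c)] the point $1$ and all points on the track $\bot$.
\end{enumerate}
They include $\iota(x)$, and $d$ preserves them. So does $v$. Indeed, a point
outside all $X_l$, in particular any point of type (c), is sent to type (c). If a
point of type (a) lies in $X_l$, then $l=3i-2$ for a transition $i$ applicable to
$\langle p,x'\rangle$ and $k=4l$, so its image has type (b). The track $i'$ meets no
$X_l$ other than $X_{j+1}$, and the track $i''$ meets none other than $X_{j+2}$.
Hence, a point of type (b) which lies in some $X_l$ has $k=R$. Its image has type
(b) if it is on the track $i'$, and type (a) by~\eqref{eq:H} if it is on the track
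$i''$. Finally, a listed point in $[\alpha,\beta)$ must have type (a) with
$p=\op{error}$, in which case $x$ is rejected.
\end{proof}

\section{Computations in Continued Fractions}\label{sec:cf}
We now show that a program can verify that its input describes an infinite
computation. For $x\ge1$, put
\[
\delta(x)=\lfloor x\rfloor+1,\qquad Tx=\frac1{\delta(x)-x},
\qquad\text{so that}\qquad Tx\ge1\quad\text{and}\quad x=\delta(x)-\frac1{Tx}.
\]
We write $x_n=T^nx$ and call $\delta(x_0),\delta(x_1),\dots$ the \emph{digits} of
$x$. They form the backward continued fraction of $x$.

For each integer $c\ge2$, the map $z\mapsto c-1/z$ is an increasing bijection of
$[1,\infty)$ onto $[c-1,c)$. Therefore, the numbers whose digits begin with a
given nonempty finite sequence form an interval $[r,s)$ with computable rational
endpoints, called the \emph{cylinder} of the sequence. Also, a lexicographically
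smaller sequence of digits belongs to a smaller number. A cylinder contains the
closure of the cylinder of each proper extension of its sequence, so every
infinite sequence of integers $\ge2$ is the sequence of digits of some number.

For $\lambda>0$, the equality $\lambda x=\lambda\delta(x)-1/(Tx/\lambda)$ shows:
\begin{align}
\begin{gathered}
\text{if $\lambda\delta(x)$ is an integer $\ge2$ and $Tx\ge\lambda$, then}\\
\delta(\lambda x)=\lambda\delta(x)\quad\text{and}\quad T(\lambda x)=Tx/\lambda.
\end{gathered}\label{eq:scale}
\end{align}
This lets us compare the exponents of $2$ in two digits at positions of the same
parity, provided the exponents at the positions of that parity between them are
large enough. The heights of a stack between a push and the matching pop behave
in just this way. We thus get one stack for each parity, and below each stack we
keep a clock which provides unbounded choice.

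\begin{definition}\label{def:mach}
A \emph{machine} has finitely many states, one of them initial, and finitely many
\emph{instructions}, each of which leaves a state, performs an operation, and
enters a state. Its memory has two \emph{units}, numbered $0$ and $1$. Each unit
consists of a stack over a finite alphabet, initially empty, and a \emph{clock} in
$\mathbb{N}$, initially zero. Step $n=0,1,\dots$ of a run applies one of the
following operations to unit $n\bmod2$:
\begin{itemize}
\item $\op{idle}$ does nothing;
\item $\op{push}\ s$ puts $s$ on the stack, and $\op{pop}\ s$ removes the top
symbol, which must be $s$;
\item $\op{wind}$ adds an arbitrary natural number, possibly $0$, to the clock, and
$\op{tick}$ subtracts $1$ from the clock, which must be positive.
\end{itemize}
The machine is \emph{tidy} if the following holds in each reachable
configuration. If the stack of the unit whose turn it is is empty, then no
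$\op{pop}$ instruction leaves the current state. Otherwise, no $\op{wind}$ or
$\op{tick}$ instruction leaves it.
\end{definition}

The \emph{height} of a unit is the sum of its clock and the length of its stack.
Fix an even $K\ge2$ which is at least the number of instructions, and name the
instructions by distinct numbers in $\{K+1,\dots,2K\}$. The \emph{code} of a finite
or infinite run is the sequence of the numbers $m_n2^{e_n}$, where $m_n$ names the
instruction of step $n$, and $e_n$ is the height of unit $n\bmod2$ just before
that step.

For $x\ge1$, define $e(x)\in\mathbb{Z}$, $\hat x$, and $m(x)$ by
\[
\hat x=x/2^{e(x)}\in[K,2K),\qquad m(x)=\delta(\hat x).
\]
Multiplying $x$ by $2^t$ adds $t$ to $e(x)$ and preserves $m(x)$. If
$\delta(x)=m2^e$ for integers $K<m\le2K$ and $e\ge0$, then
$x/2^e\in[m-1,m)$, and so $e(x)=e$ and $m(x)=m$.

\begin{theorem}\label{th:verify}
For each tidy machine, there is a program with the following property. If the
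digits of $x$ begin with the code of a run of length $2$, then the program does
not reject $x$ iff the digits of $x$ form the code of an infinite run.
\end{theorem}
\begin{proof}
Consider the following tests of a number $z\ge1$. Tests (T2)--(T4) are applied only
if $z\ge K$.
\begin{enumerate}
\item[(T1)] We have $z\ge K$ and, for all integers $0\le t<e(z)$, the digit
$\delta(z/2^t)$ is even and $T^2(z/2^t)\ge2$.
\item[(T2)] We have $T\hat z\ge K$, both $m(z)$ and $m(T\hat z)$ name instructions,
and the second instruction leaves the state entered by the first.
\item[(T3)] The number $e(T^2\hat z)$ is $0$ if $m(z)$ names an $\op{idle}$, is $1$
for a $\op{push}$, is $-1$ for a $\op{pop}$ or a $\op{tick}$, and is nonnegative for
a $\op{wind}$.
\item[(T4)] If $m(z)$ names a $\op{push}\ s$, and there is $j\ge1$ such that
$e(T^{2j}\hat z)=1$ and $m(T^{2j}\hat z)$ names a $\op{pop}$, then for the least
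such $j$ it names a $\op{pop}\ s$.
\end{enumerate}

\emph{The program.} A program can replace $z$ by $Tz$: it subtracts $1$ while the
register is at least $2$, and then applies $x\mapsto1/(2-x)$. On the way, it can
record the parity of $\delta(z)$ in its state. For $z\ge K$, halving the register
while it is at least $2K$ runs through the numbers $z/2^t$ and ends with $\hat z$.
Comparisons with finitely many integers leave the register unchanged, and they
tell whether $e(z)$ is $-1$, $0$, $1$, smaller, or larger. If $e(z)\in\{0,1\}$, they
also determine $m(z)$. Hence, a program can search nondeterministically for a
violation of a test, and each violation is found by a finite sequence of
transitions.

In the state $\op{start}$, our program either applies $T$ and returns to
$\op{start}$, or searches for a violation and enters $\op{error}$ if it finds one.
Thus, $x$ is not rejected iff all $x_n$ pass all tests.

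\emph{Two identities.} Suppose that $z$ passes (T1). Then, for $0\le t\le e(z)$,
\[
\delta(z/2^t)=\delta(z)/2^t,\qquad T(z/2^t)=2^t\,Tz,\qquad T^2(z/2^t)=T^2z/2^t.
\]
This follows by induction on $t$. For $t<e(z)$, test (T1) lets us
apply~\eqref{eq:scale} to $z/2^t$ with $\lambda=\frac12$, and to $T(z/2^t)$ with
$\lambda=2$. Taking $t=e(z)$, we get
\begin{align}
\delta(z)=m(z)2^{e(z)},\qquad m(T\hat z)=m(Tz),\qquad
e(T^2\hat z)=e(T^2z)-e(z).\label{eq:near}
\end{align}
Next, suppose that $\delta(x_n)=m_n2^{e_n}$ with $K<m_n\le2K$ and $e_n\ge0$ for all
$n$. Applying~\eqref{eq:scale} alternately with $\lambda=2^{-t}$ and $\lambda=2^t$,
we get
\begin{align}
T^{2j}(x_n/2^t)=x_{n+2j}/2^t\quad\text{whenever}\quad
0\le t\le\min(e_n,e_{n+2},\dots,e_{n+2j}).\label{eq:far}
\end{align}

\emph{Codes pass the tests.} Let the digits of $x$ form the code of an infinite
run. Then $x_n\ge K$ for all $n$. If $0\le t<e_n$, then
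$\delta(x_n/2^t)=m_n2^{e_n-t}$ is even. A step decreases a height by at most $1$, so
$t\le e_{n+2}$, and~\eqref{eq:far} gives $T^2(x_n/2^t)=x_{n+2}/2^t\ge K\ge2$. Hence,
$x_n$ passes (T1). Tests (T2) and (T3) follow from $T\hat x_n=2^{e_n}x_{n+1}$
and~\eqref{eq:near}.

Let step $n$ push a symbol. As long as this occurrence of the symbol stays on the
stack, tidiness keeps the clock of the unit constant. So if it is still there
before step $n+2j$, then $e_{n+2},\dots,e_{n+2j}$ are greater than $e_n$, and it is
on top iff $e_{n+2j}=e_n+1$. For such $j$, \eqref{eq:far} gives
\begin{align}
e(T^{2j}\hat x_n)=e_{n+2j}-e_n,\qquad m(T^{2j}\hat x_n)=m_{n+2j}.\label{eq:match}
\end{align}
Therefore, the least $j$ in (T4) marks the step which pops the symbol, and there is
no such $j$ if the symbol is never popped. In both cases, $x_n$ passes (T4).

\emph{Only codes pass the tests.} Let all $x_n$ pass all tests. Put $m_n=m(x_n)$ and
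$e_n=e(x_n)$. By (T1) and~\eqref{eq:near}, we have $e_n\ge0$ and
$\delta(x_n)=m_n2^{e_n}$. The assumption on the first two digits gives $e_0=e_1=0$
and says that $m_0$ leaves the initial state. By (T2), each $m_{n+1}$ leaves the
state entered by $m_n$. By (T3), $e_{n+2}-e_n$ is a change of height allowed for
the operation of $m_n$.

We build the run by induction. Suppose that $m_0,\dots,m_{n-1}$ have been executed
with the prescribed heights, so that unit $n\bmod2$ now has height $e_n$ and the
other unit has height $e_{n+1}$. We show that $m_n$ can be executed with the
resulting height $e_{n+2}$. This is clear for $\op{idle}$ and $\op{push}$, and for
$\op{wind}$ we add $e_{n+2}-e_n$. For $\op{tick}$, the stack is empty by tidiness,
so the clock is $e_n=e_{n+2}+1>0$. For $\op{pop}\ s'$, the stack is nonempty by
tidiness. Its top symbol $s$ was pushed at some step $n-2j$. The argument leading
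to~\eqref{eq:match}, applied to the run built so far, shows that $j$ is the least
index in (T4) for $x_{n-2j}$. Hence, $s'=s$, and the step can be executed.
\end{proof}

\section{Complexity of Entailment and Its Degrees}\label{sec:main}
We apply the previous two sections to a machine which searches for infinite paths
in trees.

\begin{theorem}\label{th:main}
Let $|Y|=1$. There are a unimodular modifier $u$, a rational FAI $\alpha\I\beta$,
and a rational degree $a_0$ such that, for $\bS=\bS(h,u)$ and
$\Sigma=\{\alpha\I\beta\}$,
\begin{enumerate}
\item[\rm(i)] the set of rational FAIs $a\I b$ with $\Sigma\models^{\bS}a\I b$ is
$\Pi^1_1$-complete,
\item[\rm(ii)] the degree $\|a_0\I1\|^{\bS}_\Sigma$ is Turing equivalent to Kleene's
$\mathcal{O}$,
\item[\rm(iii)] the closure ordinal of $a_0$ is $\CK$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first add to $\Tr_1,\Tr_2,\dots$ a tree $\Tr_0$ whose leftmost path computes $W$,
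by the usual interleaving. Fix a computable bijection
$(n,i)\mapsto\langle n,i\rangle$ from $\{1,2,\dots\}\times\mathbb{N}$ onto
$\mathbb{N}$ which increases in $i$. A finite sequence $\sigma$ belongs to $\Tr_0$
if, for each $n\ge1$, its column
$\sigma(\langle n,0\rangle),\sigma(\langle n,1\rangle),\dots$, as far as it is
defined, either contains only ones or is a zero followed by a member of $\Tr_n$.
The tree is computable and has the path $111\cdots$, so it has a lexicographically
least infinite path $\ell$. If $n\in W$, then $\ell(\langle n,0\rangle)=1$. If
$n\notin W$, then $\ell(\langle n,0\rangle)=0$, for otherwise we could replace the
$n$th column and get a smaller path. Thus, $\ell$ computes $W$.

\emph{The machine.} A \emph{guess} consists of the following pairs of steps. In
each pair, the first step acts on unit $1$, whose stack is empty, and the second on
unit $0$.
\begin{enumerate}
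\item Perform $\op{wind}$, then $\op{idle}$.
\item Any number of times, perform $\op{tick}$, then push a stroke.
\item Perform $\op{idle}$, then push a separator.
\end{enumerate}
The \emph{value} of the guess is the number of strokes. Every value is possible, but
the clock prevents a guess from lasting forever.

The machine guesses $n$ and then $\sigma(0),\sigma(1),\dots$ After each guess, it
uses its two stacks as the tape of a deterministic Turing machine to decide
whether the part of $\sigma$ guessed so far belongs to $\Tr_n$. If not, it stops.
If so, it restores stack $0$, empties stack $1$, and makes the next guess. Idle
steps keep the alternation of units. By marking the bottom symbols, we let the
state record which stacks are empty, so that the machine can be made tidy. It has
an infinite run with first value $n$ iff $\Tr_n$ has an infinite path.

Take the program from Theorem~\ref{th:verify}, and take $u$, $\alpha\I\beta$, and
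$\iota$ from Theorem~\ref{th:real}. Let $\rho_n$ be the run up to the end of the
first guess which winds the clock by $n$ and guesses $n$. Let $[r_n,s_n)$ be the
cylinder of its code, and put $a_n=\iota(r_n)$ and $b_n=\iota(s_n)$. These are
rationals computable from $n$. By the two theorems, the models of $\Sigma$ in
$[a_n,b_n)$ are exactly the degrees $\iota(x)$ such that the digits of $x$ form the
code of an infinite run extending $\rho_n$.

(i) By~\eqref{eq:cover}, for $n\ge1$ we have $\Sigma\models^{\bS}a_n\I b_n$ iff
$n\in W$. Lemma~\ref{le:upper} gives the upper bound.

(ii) Let $\rho$ be the infinite run extending $\rho_0$ which guesses
$\ell(0),\ell(1),\dots$ and always winds the clock by exactly the value to be
guessed. We claim that its code is lexicographically least among the codes of
infinite runs extending $\rho_0$. Any other such run $\rho'$ first deviates from
$\rho$ within a guess, say that of $\sigma(k)$, at whose start the clock is zero.
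Since $\rho'$ is infinite and $\ell$ is least, $\rho'$ guesses a value of at least
$\ell(k)$, so it winds by at least $\ell(k)$. If it wound by exactly $\ell(k)$, it
would guess $\ell(k)$ and would not deviate. Hence, it first deviates by winding
more, at some step $t$. The two codes agree up to position $t+1$. At position $t+2$,
the run $\rho'$ has a greater height and therefore a greater digit. This proves the
claim.

It follows that $\|a_0\I1\|^{\bS}_\Sigma=[a_0]=\iota(x)$, where the digits of $x$
form the code of $\rho$. From $[a_0]$ we can compute these digits, then the
instructions of $\rho$, then $\ell$, and then $W$ and $\mathcal{O}$. Conversely,
$[a_0]$ is $\Pi^1_1$ by Lemma~\ref{le:upper}, so $\mathcal{O}$ computes it.

(iii) By (ii), $[a_0]$ is not hyperarithmetical. Now apply Lemma~\ref{le:upper}.
\end{proof}

In Pavelka-style completeness, see \cite[Section~5]{V:param}
and~\cite{V:rational}, the degree of provability of $a\I b$ is the supremum of the
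degrees $c$ for which $a\I c\otimes b$ is provable. In a language with rational
constants, $c$ ranges over rationals. The next assertion excludes both styles of
completeness for every calculus whose set $P$ of formulas provable from $\Sigma$ is
recursively enumerable, or even arithmetical.

\begin{corollary}\label{co:ax}
Let $\bS$, $\Sigma$, and $a_0$ be as in Theorem~\ref{th:main}, and let $P$ be any
$\Sigma^1_1$ set of rational FAIs. Then $P$ is not the set of rational FAIs entailed
by $\Sigma$, and
\[
\|a_0\I1\|^{\bS}_\Sigma\ne\textstyle\bigvee\{c;\ (a_0\I c)\in P\}.
\]
\end{corollary}
\begin{proof}
A $\Pi^1_1$-complete set is not $\Sigma^1_1$. The cut of the supremum is
$\Sigma^1_1$, whereas the cut of $[a_0]$ is $\Pi^1_1$ and not hyperarithmetical.
\end{proof}

\section{Boundaries of Decidability}\label{sec:dec}
Theorem~\ref{th:main} uses two generators, one dyadic and one unimodular. In this
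section, we show that over one attribute neither their number can be reduced nor
one of the two kinds omitted. We then show that one kind suffices over two
attributes. In both decidability results, the generators and $\Sigma$ are part of
the input.

\begin{theorem}\label{th:one}
Let $|Y|=1$. Given a modifier $f$, a finite set $\Sigma$ of rational FAIs, and a
rational FAI $a\I b$, it is decidable whether $\Sigma\models^{\bS(f)}a\I b$.
\end{theorem}
\begin{proof}
For rational $c$, the sequence $f^n(c)$ is monotone. Its limit $\bar c$ is $c$ itself
or the nearest fixed point of $f$ in the direction of $f(c)$, so it is an algebraic
number which we can compute. By iterating $f$, we reach either $\bar c$ or another
point in the interior of a nonconstant piece whose closure contains $\bar c$. In
the latter case, $f$ is injective on the closed piece, so all later terms lie in
its interior and differ from $\bar c$. Call the terms from this moment on
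\emph{settled}. It follows that for algebraic $z$ we can compute an index beyond
which the truth value of $f^n(c)\le z$ is constant. The non-models form the union
of the intervals $[f^n(\alpha),f^n(\beta))$ for $\alpha\I\beta\in\Sigma$ and $n\ge0$.
Hence, we can decide whether an algebraic $z$ is a model.

Compute $N$ such that, for each $\alpha\I\beta\in\Sigma$, the terms $f^n(\beta)$ with
$n\ge N$ are settled and lie either all inside or all outside $[a,b)$. For
$n\ge N$, the term $f^n(\beta)$ equals $f^{n+1}(\beta)$ or $g(f^{n+1}(\beta))$, where
$g$ is the upper adjoint of $f$. So if $f^{n+1}(\beta)$ is a model, then so is
$f^n(\beta)$. By~\eqref{eq:iter}, $[a]$ lies in the closed set consisting of $a$, the
terms $f^n(\beta)$, and the limits $\bar\beta$. Therefore, if $[a,b)$ contains a
model, then it contains one among the finitely many numbers $a$, $\bar\beta$, and
$f^n(\beta)$ with $n\le N$. We test these and use~\eqref{eq:cover}.
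\end{proof}

For several generators of one kind, we represent degrees by infinite words. Put
\[
\psi_0(x)=\frac x2,\quad\psi_1(x)=\frac{x+1}2
\qquad\text{or}\qquad
\psi_0(x)=\frac x{1+x},\quad\psi_1(x)=\frac1{2-x}
\]
in the dyadic and the unimodular case, respectively. For a binary word
$w=w_1\cdots w_k$, put $\psi_w=\psi_{w_1}\cdots\psi_{w_k}$ and call $\psi_w([0,1))$ a
\emph{cell}. The \emph{address} of $z\in[0,1)$ is the infinite word whose prefixes
give the cells containing $z$. This is the binary expansion in the first case and
the Stern--Brocot expansion in the second, see~\cite[Section~4.5]{GKP}
and~\cite[Section~7]{CFP}. In both cases, addresses form an order isomorphism of
$[0,1)$ onto the lexicographically ordered words with infinitely many zeros, and
rationals have computable, ultimately periodic addresses. In the second case, the
cells are exactly the intervals $[p/q,p'/q')\subseteq[0,1)$ with $q,q'>0$ and
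$p'q-pq'=1$, and every rational in $[0,1]$ is an endpoint of a cell.

The next lemma is Thurston's observation on two descriptions of Thompson's
groups~\cite[Section~7]{CFP}, in a form which allows constant pieces.

\begin{lemma}\label{le:prefix}
Let $f$ be a dyadic or unimodular modifier with upper adjoint $g$. Then $g=1$ on
$[f(1),1]$, and $[0,f(1))$ can be effectively split into finitely many cells of the
respective kind, on each of which $g$ replaces a fixed prefix of the address by
another fixed word.
\end{lemma}
\begin{proof}
If $[r,s]$ is a nonconstant piece, then $g$ is its inverse on $[f(r),f(s))$. These
intervals partition $[0,f(1))$, and each is a finite union of cells. In the dyadic
case, $g$ maps every sufficiently small cell affinely onto a cell. In the unimodular
case, on a cell $\psi_w([0,1))$ inside one of the intervals, $g$ agrees with some
$\gamma\in\Gamma$. The images $p/q<p'/q'$ of $0$ and $1$ under $\gamma\psi_w$ satisfy
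$p'q-pq'=1$, so they bound a cell $\psi_{w'}([0,1))$. The element
$\psi_{w'}^{-1}\gamma\psi_w$ of $\Gamma$ fixes $0$ and $1$ and is thus the identity.
In both cases, $g\psi_w=\psi_{w'}$ on $[0,1)$, that is, $g$ replaces the prefix $w$ by
$w'$.
\end{proof}

We use two theorems of B\"uchi. First, the finite words derivable from a given word
by finitely many prefix replacement rules form an effectively regular
set~\cite{Buchi64}. Second, the $\omega$-regular sets are effectively the sets
definable in monadic second-order logic, their emptiness is decidable, and each
nonempty one contains an ultimately periodic word~\cite{Buchi62}.

\begin{theorem}\label{th:pure}
Let $|Y|=1$, let $\bS=\bS(f_1,\dots,f_k)$ for modifiers which are all dyadic or all
unimodular, and let $\Sigma$ be a finite set of rational FAIs. Then
$\Sigma\models^{\bS}a\I b$ is decidable for rational $a,b$. For rational $a$, the
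degree $[a]$ is rational in the dyadic case, and algebraic of degree at most two in
the unimodular case.
\end{theorem}
\begin{proof}
Let $F$ be the $\omega$-regular set of addresses of points in the intervals
$[\alpha,\beta)$ with $\alpha\I\beta\in\Sigma$. The degree $1$ is fixed by all upper
adjoints and lies in none of these intervals. By~\eqref{eq:nonmodel} and
Lemma~\ref{le:prefix}, $z<1$ is a non-model iff its address can be rewritten into
$F$ by the prefix replacement rules of the generators.

A derivation touches only a finite prefix. As usual, cf.~\cite{Caucal}, we split a
nonempty derivation at a step which reaches deepest into the original word. For a
rule $w\to w'$, let $P$ be the regular set of finite words from which $w$ is
derivable, and let $P'$ be the regular set of words derivable from $w'$. The
addresses of non-models are then the words in $F$ together with, for each rule, the
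words $p\zeta$ such that $p\in P$ and $p'\zeta\in F$ for some $p'\in P'$. This set is
effectively $\omega$-regular, and so condition~\eqref{eq:cover} is decidable.

If $[a]<1$, its address is the lexicographically least word of an $\omega$-regular
set. It thus forms a definable singleton and is ultimately periodic, say
$pw^\omega$. Hence, $[a]=\psi_p(z)$ for a solution $z$ of $\psi_w(z)=z$. This is a
nontrivial equation over $\mathbb{Q}$, linear in the dyadic case and at most
quadratic in the unimodular case.
\end{proof}

\begin{remark}
The parameterization $\bS(h,u)$ is the combination of $\bS(h)$ and $\bS(u)$ in the
sense of \cite[Example~1(g)]{V:param}. So combining two semantics with decidable
entailment can produce one with $\Pi^1_1$-complete entailment.
\end{remark}

With a second attribute, digits can be compared by counting, and halving is no
longer needed. The way of detecting errors below is the one used in~\cite{ABK} for
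the universality problem of weighted automata.

\begin{theorem}\label{th:two}
Let $|Y|=2$. There are a parameterization generated by finitely many operators
$\langle x,y\rangle\mapsto\langle f(x),f'(y)\rangle$, with all $f,f'$ dyadic
modifiers, and a single rational FAI whose set of rational consequences is
$\Pi^1_1$-complete. The same holds with all $f,f'$ unimodular.
\end{theorem}
\begin{proof}
Consider programs without halving whose transitions carry weights in $\{-1,0,1\}$.
Such a program rejects $x$ if a sequence of transitions of nonnegative total weight
leads from $\langle\op{start},x\rangle$ to $\op{error}$.

Take a counter machine with increments, decrements, zero tests, and an instruction
which assigns an arbitrary value to a counter. Started with $n$ in its first
counter, it guesses $\sigma(0),\sigma(1),\dots$ and stops as soon as the sequence
leaves $\Tr_n$. Let it have $k$ counters and a unique first instruction. Code each
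step of a run by a block of $k+1$ digits: a name $\ge2$ of the instruction, followed
by the values of the counters before the step, each increased by $2$.

Two consecutive blocks are consistent iff they satisfy finitely many conditions of
two types. Conditions of the first type concern names and zero tests and can be
checked by the states of a program. We report their violation along a path of
weight $0$. Conditions of the second type are equations
$\delta(x_{j+k+1})=\delta(x_j)+c$, where $c\in\{-1,0,1\}$ is determined by the
instruction. By weighting the subtractions performed while the two digits are read,
and adding a constant, we obtain two paths to $\op{error}$ with weights
\[
\pm\bigl(\delta(x_{j+k+1})-\delta(x_j)-c\bigr)-1.
\]
One of the weights is nonnegative iff the equation fails. Our program skips any
number of blocks with weight $0$ and then checks one condition. The cylinder
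$[r_n,s_n)$ of the initial block for input $n$ then consists of rejected numbers iff
$n\in W$.

Choose disjoint nonempty open intervals $U_q$ for the states, $U_-$, and $U_+$ in
$(0,1)$, with $U_-$ the lowest and $U_+$ the highest. Choose $\iota_q\in\Gamma$ with
$\iota_q([1,\infty])\subseteq U_q$. For a transition
$\tau=\langle p,J,\varphi,q\rangle$, let $v_\tau$ equal $\iota_q\varphi\iota_p^{-1}$ on
$\iota_p(J)$, and let $v_\tau(1)=1$. On the parts of $[0,1)$ below and above
$\iota_p(J)$, let it equal elements of $\Gamma$ which map these parts into $U_-$ and
$U_+$, respectively. By Lemma~\ref{le:adj}, $v_\tau$ is the upper adjoint of a
unimodular modifier. It simulates $\tau$ where $\tau$ is applicable, and it sends all
other points into $U_-\cup U_+\cup\{1\}$. This set is preserved by all the maps
$v_\tau$.

Let $\theta$ be the increasing bijection of $[0,1]$ given on Stern--Brocot addresses
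by the prefix replacements $00\to0$, $01\to10$, and $1\to11$. Both $\theta$ and
$\theta^{-1}$ are unimodular modifiers. Since $\theta(\frac12)=\frac23$, we have
$\theta^i(\frac12)\ge\frac12$ iff $i\ge0$. For each transition $\tau$ of weight $i$,
take the generator with the upper adjoint
$\langle z,y\rangle\mapsto\langle v_\tau(z),\theta^i(y)\rangle$. Let
\[
\Sigma=\{\langle\alpha,\tfrac12\rangle\I\langle\beta,0\rangle\},
\qquad\text{where}\quad[\alpha,\beta)=\iota_{\op{error}}([1,\infty)).
\]
Then $\langle\iota_{\op{start}}(x),\frac12\rangle$ is a model iff $x$ is not rejected.
Moreover, lowering the second degree of a model gives a model.
By~\eqref{eq:least}, $\Sigma$ entails
$\langle\iota_{\op{start}}(r_n),\frac12\rangle\I\langle\iota_{\op{start}}(s_n),0\rangle$
iff $n\in W$. With Lemma~\ref{le:upper}, this proves the unimodular case.

For the dyadic case, transport the construction by Minkowski's question mark
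function, which reads a Stern--Brocot address as a binary one and fixes $1$. It is an
order automorphism of $[0,1]$ which maps rationals computably to dyadic rationals.
By Lemma~\ref{le:prefix}, it conjugates unimodular modifiers to dyadic ones.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
The first example shows how little is needed to defeat the particular calculus
of~\cite{V:param}, as opposed to all effective calculi. The second one shows the
comparison of digits on which Theorem~\ref{th:verify} rests.

\begin{example}
(a) Let $f(x)=\min(2x,\,x+\frac14,\,\frac{1+x}2)$, which is a dyadic modifier, and
let $\Sigma=\{\frac12\I\frac34\}$. Under $\bS(f)$, the non-models fill the intervals
$[1-2^{-n},1-2^{-n-1})$ for $n\ge1$. Thus, $\Sigma$ entails $\frac12\I1$, and the
closure ordinal of $\frac12$ is $\omega$. No finite number of the intervals covers
$[\frac12,1)$, so by \cite[Corollary~20]{V:param} this FAI has no finite proof in the
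calculus of~\cite{V:param}. The entailment is nevertheless decidable by
Theorem~\ref{th:pure}.

(b) Let $f(x)=\min(\frac x{1-x},\frac38)$ for $x\le\frac13$ and $f(x)=\frac1{3-x}$
otherwise. This is a unimodular modifier. For $\Sigma=\{\frac13\I\frac38\}$, the
iteration~\eqref{eq:iter} runs through
$\frac13,\frac38,\frac8{21},\frac{21}{55},\dots$, and
\[
\|\tfrac13\I1\|^{\bS(f)}_\Sigma=\tfrac{3-\sqrt5}2.
\]
Hence, irrational degrees do occur in Theorem~\ref{th:pure}.
\end{example}

\begin{example}
Let $K=4$, and let three consecutive steps of a run have the instructions $5,6,7$
and the heights $3,1,4$. The corresponding digits are $40,12,112$. For some $z'\ge1$,
the register $z$ and the result $\hat z=z/8$ of three halvings are
\[
z=40-\cfrac1{12-\cfrac1{112-1/z'}}\,,
\qquad
\hat z=5-\cfrac1{96-\cfrac1{14-1/(8z')}}\,.
\]
The program does not remember how many times it has halved. Still, it finds that
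$T^2\hat z\in[13,14)\subseteq[2K,4K)$, which tells it that the third height exceeds
the first by exactly one. So (T3) is passed iff instruction $5$ is a $\op{push}$ or a
$\op{wind}$.
\end{example}

\section{Conclusion}\label{sec:concl}
For parameterizations generated by finitely many modifiers of $[0,1]$, entailment
from finitely many rational FAIs is $\Pi^1_1$, and the closure ordinals of rational
fuzzy sets are at most $\CK$. Both bounds are attained with one attribute, one rule,
and two generators. An effective extension of the completeness theorem
of~\cite{V:param} to the unit interval must therefore assume more than continuity,
finite generation, and a finite rational description of the generators.
Theorems~\ref{th:one} and~\ref{th:pure} give assumptions which suffice for one
attribute. The modifiers in our lower bounds are built for the purpose, and we make
no claim about parameterizations by hedges. Our arguments also do not settle the
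case of one attribute with several piecewise linear generators of arbitrary rational
slopes, or the case in which the parameterization is a group.

\end{document}
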